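# A trace law for the decomposition gain in the multivariate feedback particle filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feedback particle filter (FPF) steers its particles by a gain function that solves a weighted Poisson's equation. For polynomial observations and a Gaussian mixture density, the decomposition method of Wang and Luo gives a gain in closed form. We ask whether this gain is correct on average over the $N$ particles. In dimension $d\ge2$ it is not, and the defect obeys a trace law. For independent Gaussian particles with covariance $P$ and observation $Hx$, the expected average is $(\Sigma+M)H^T$, where $\Sigma$ is the bandwidth, $M\succ0$ and $\operatorname{tr}(P^{-1}M)<1$. This holds for every $N\ge 2$ and every $\Sigma$, whereas recovering $P$ would require trace $d$. For independent particles from a density with asymptotically homogeneous potential, and $\Sigma=N^{-\alpha}I$ with $0<\alpha<2/d$, the average converges to the correct value multiplied by a depolarization tensor of trace one. This tensor can reverse the sign of the mean feedback. An explicit correction removes the limiting bias. Finally, for Lipschitz drift, additive noise, Gaussian initial law, linear observations and isotropic bandwidth, the running filter with $N\le e^{cd}$ stays with high probability within $O(\sqrt{\log N})$ of a fixed-gain filter on bounded time intervals, uniformly in $d$.

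**Index Terms.** Nonlinear filtering; feedback particle filter; decomposition method; depolarization tensor; curse of dimensionality.

## I. Introduction

Nonlinear filtering (NLF) estimates a hidden state from noisy measurements as they arrive. For diffusion processes the model is

$$
dX_t=g(X_t)dt+\sigma(X_t)dB_t,\qquad dZ_t=h(X_t)dt+dW_t, \tag{1}
$$

with state $X_t\in\mathbb R^d$, observation $Z_t\in\mathbb R^m$ and independent standard Wiener processes $B,W$.

The feedback particle filter (FPF) of Yang et al. [1], [2] approximates the conditional law by equally weighted particles under feedback control. Its gain function must be computed from the particles. Established choices are the constant-gain and Galerkin approximations [2] and the diffusion map approximation [3]. Wang, Miao and Luo [4] obtained a closed-form scalar gain by a decomposition method, and Wang and Luo [5] extended it to $d\ge2$ by attaching a weighted radial field to each particle. Their experiments, in dimensions up to $100$, suggest that the method may mitigate the curse of dimensionality. It has since been applied to attitude and pose estimation [6]. Error estimates for a related scalar method appear in [7].

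The radial field of [5] is the Coulomb field of a Gaussian charge. Gains built from Coulomb fields go back to Crisan and Xiong [8]; see also [9], [10]. The result closest to ours is in Section III-E and Appendix H of [1]. There, the Coulomb gain of an exact Gaussian density is shown to differ from the Kalman gain and to have an infinite first absolute moment. Its population mean is therefore undefined. The algorithm of [5], however, evaluates the gain only at finitely many particles, where the mixture density is bounded below. Its average always exists, and [1] does not identify it.

In this paper we ask: *what is the average of the decomposition gain over the particles?* This average is the coefficient of $dZ_t$ in the state estimate. Its correct value is $\operatorname{Cov}(X,h(X))$, which even the constant-gain approximation estimates consistently. For $d\ge2$ we prove the following.

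1. For independent Gaussian particles and linear $h$, the interaction between particles recovers less than one of the $d$ dimensions of the covariance, in the sense of a trace. This holds for every ensemble size and bandwidth (Theorem III.3).
2. For independent particles from a class of densities containing all nondegenerate finite Gaussian mixtures, polynomial $h$ and bandwidth $N^{-\alpha}I$ with $0<\alpha<2/d$, the average tends to $L\operatorname{Cov}(X,h(X))$. The matrix $L$ is explicit, has trace one and depends only on the tails (Theorem III.7). In the same setting, a divergence-free term restores the correct limit (Theorem III.9).
3. For Lipschitz drift, additive noise, Gaussian initial law, linear $h$ and bandwidth $\varepsilon I$, the filter with at most $e^{cd}$ particles stays close, on bounded time intervals, to the filter with fixed gain $\varepsilon H^T$ (Theorem IV.2).

The matrix $L$ is the depolarization tensor of electrostatics, whose unit trace is classical [11]. The shape dependence of dipole sums and their screening by Gaussians are familiar from molecular simulation [12]. To our knowledge, their role in the FPF has not been observed before.

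Section II recalls the FPF and the decomposition gain. Section III studies the mean gain, and Section IV the running filter in high dimension. Section V gives three explicit examples, and Section VI concludes.

## II. Preliminaries

Throughout, $d\ge2$, $N\ge2$ and $h$ is a polynomial. We write $\mathcal N_\Sigma$ for the centered Gaussian density with covariance $\Sigma\succ0$, $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\partial F$ for the Jacobian of $F$. A bar denotes an average over the particles. Positive constants $c,C$ may change from line to line.

### A. The multivariate FPF and its mean gain

The particles of the FPF satisfy

$$
dX^i_t=g(X^i_t)dt+\sigma(X^i_t)dB^i_t+K(X^i_t)\Big(dZ_t-\frac{h(X^i_t)+p[h]}2dt\Big)+\Omega(X^i_t)dt. \tag{2}
$$

Here $p$ is the current density, $p[h]=\int hp$, the $B^i$ are independent Wiener processes, and $\Omega_l=\frac12\sum_{k,s}K_{ks}\,\partial K_{ls}/\partial x_k$. The gain $K:\mathbb R^d\to\mathbb R^{d\times m}$ solves

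$$
\nabla^T(pK)=-(h-p[h])^Tp. \tag{3}
$$

The coefficient of $dZ_t$ in the estimate $\bar X_t$ is the *mean gain* $\bar K=\frac1N\sum_iK(X^i)$.

Suppose that $p$ has all moments and $K\in L^1(p)$. Testing (3) against $x\chi(x/R)$, with a smooth cutoff $\chi$, and letting $R\to\infty$ gives the well-known identity

$$
\int Kp\,dx=\operatorname{Cov}(X,h(X)),\qquad X\sim p. \tag{4}
$$

For covariance $P$ and $h(x)=Hx$, this is the Kalman gain $PH^T$.

### B. The decomposition gain

Given particles $X^1,\dots,X^N$, put

$$
S(x)=\sum_k\mathcal N_\Sigma(x-X^k),\qquad h^k=(h*\mathcal N_\Sigma)(X^k).
$$

The $h^k$ are the constants $C^k$ of [5]. Replacing $p$ by $S/N$ turns $p[h]$ into $\bar h=\frac1N\sum_kh^k$, and (3) into

$$
\nabla^T(SK)=-(h-\bar h)^TS. \tag{5}
$$

With $r^2=z^T\Sigma^{-1}z$, define

$$
F(z)=\mathcal N_\Sigma(0)f(r)\,z,\qquad f(r)=\int_0^1t^{d-1}e^{-t^2r^2/2}dt=2^{\frac d2-1}r^{-d}\gamma\Big(\frac d2,\frac{r^2}2\Big), \tag{6}
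$$

where $\gamma$ is the lower incomplete Gamma function. In coordinates that diagonalize $\Sigma$, this is the weighted radial field of [5]. It satisfies $\nabla\cdot F(z)=\int_0^1\frac{d}{dt}[t^d\mathcal N_\Sigma(tz)]dt=\mathcal N_\Sigma(z)$.

**Theorem II.1** (Section III-A, [5]). *Equation (5) is solved by*

$$
K(x)=\frac1{S(x)}\sum_k\mathcal N_\Sigma(x-X^k)\nabla\varphi^k(x)+\frac1{S(x)}\sum_kF(x-X^k)(\bar h-h^k)^T, \tag{7}
$$

*where $\nabla\varphi^k$ has columns $\nabla\varphi^k_j$, and the polynomials $\varphi^k_j$ solve*

$$
(x-X^k)^T\Sigma^{-1}\nabla\varphi_j^k-\Delta\varphi_j^k=h_j-h_j^k. \tag{8}
$$

From now on $K$ denotes (7). We call its first term the local part $K_{\rm loc}$.

Equation (8) determines the polynomial $\nabla\varphi^k$ uniquely, by the standard triangular structure of Ornstein–Uhlenbeck operators [13]. Indeed, let $y=x-X^k$, in coordinates that diagonalize $\Sigma$. The operator $y^T\Sigma^{-1}\nabla$ multiplies each nonconstant monomial by a positive number, and $\Delta$ lowers the degree.

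For $h(x)=Hx$ one gets $K_{\rm loc}=\Sigma H^T$. For $\Sigma=\varepsilon I$ one has $\varphi^k=\varepsilon(y\cdot\nabla-\varepsilon\Delta)^{-1}h(X^k+y)$ modulo constants. The inverse is a finite Neumann series, so for $\varepsilon\le1$,

$$
|\nabla\varphi^k(x)|\le C\varepsilon(1+|x|+|X^k|)^{\deg h}. \tag{9}
$$

We shall use the weights

$$
w_i=\frac1{S(X^i)},\qquad \pi_{ik}=w_i\mathcal N_\Sigma(X^i-X^k),\qquad \theta_i=\pi_{ii}\in(0,1).
$$

Let $r_{ik}$ be the value of $r$ at $z=X^i-X^k$. Then $\pi_{ik}=\theta_ie^{-r_{ik}^2/2}$ and $\sum_k\pi_{ik}=1$.

## III. The mean gain of the decomposition method

Since $F$ is odd, exchanging the two sums over particles gives

$$
\bar K=\bar K_{\rm loc}+\frac1N\sum_k\Phi(X^k)(h^k-\bar h)^T,\qquad \Phi(y):=\sum_iw_iF(y-X^i). \tag{10}
$$

Comparison with (4) shows that the method uses $\Phi(X^k)$ where the position $X^k$ is required. This section measures the effect of that substitution.

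### A. Ensembles of any size

Regard $\Phi_k:=\Phi(X^k)$ as a function of the whole configuration.

**Proposition III.1** (Sum rule). *For every configuration and every $\Sigma\succ0$,*

$$
\tau:=\frac1N\sum_k\nabla_{X^k}\cdot\Phi_k=\frac1N\sum_i\sum_{k\ne i}\pi_{ik}\big[1+\theta_ir_{ik}^2f(r_{ik})\big], \tag{11}
$$

*and $0<\tau\le1-\frac1N\sum_i\theta_i^2<1$.*

**Remark III.2.** With $X^k$ in place of $\Phi_k$, the divergence would equal $d$. The leading term of (11) uses only $\nabla\cdot F=\mathcal N_\Sigma$. For any other odd $C^1$ solution $F$ of this equation, the identity holds with $z^T\Sigma^{-1}F(z)/\mathcal N_\Sigma(0)$ in place of $r^2f(r)$. Thus the number one comes from Gauss's law.

*Proof of Proposition III.1.* We have $\Phi_k=\sum_{i\ne k}w_iF(X^k-X^i)$. For $i\ne k$ and $z=X^k-X^i$,

$$
\nabla_{X^k}w_i=w_i^2\,\mathcal N_\Sigma(z)\,\Sigma^{-1}z .
$$

The product rule and (6) give (11), which is positive. Since $d\ge2$,

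$$
r^2f(r)\le\int_0^1tr^2e^{-t^2r^2/2}dt<1 .
$$

The inner sum in (11) is therefore at most $(1-\theta_i)(1+\theta_i)$. ∎

**Theorem III.3** (Trace law). *Let the particles be i.i.d. Gaussian with covariance $P\succ0$, and let $h(x)=Hx$. For all $d\ge2$, $N\ge2$ and $\Sigma\succ0$, there is a symmetric matrix $M$, independent of $H$, such that*

$$
\mathbb E\bar K=(\Sigma+M)H^T,\qquad M\succ0,\qquad \operatorname{tr}(P^{-1}M)<1. \tag{12}
$$

**Remark III.4.** If $P=H=I$ and $\Sigma=\varepsilon I$, rotation invariance gives $\mathbb E\bar K=(\varepsilon+\kappa)I$ with $0<\kappa<1/d$. For $d=100$ and $\varepsilon=0.01$, no ensemble size yields even $2\%$ of the Kalman gain in expectation.

*Proof of Theorem III.3.* By translation invariance we may assume that the particles are centered. Let $p$ be their density.

*1) The trace.* By (10), the first identity in (12) holds with $M=\mathbb E[\Phi_1(X^1-\bar X)^T]$. The vector $\Phi_1$ depends only on differences of particles, and these are independent of $\bar X$. Hence $M=\mathbb E[\Phi_1(X^1)^T]$.

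Since $w_i\le1/\mathcal N_\Sigma(0)$, the function $\Phi_1$ and its first derivatives are bounded. Gaussian integration by parts [14] gives $M=\mathbb E[\partial\Phi_1/\partial X^1]P$. So $\operatorname{tr}(P^{-1}M)=\mathbb E\tau<1$.

*2) Reduction to diagonal matrices.* A linear change of variables $x\mapsto Ax$, with $\Sigma\mapsto A\Sigma A^T$, sends $\Phi_1$ to $A\Phi_1$ and $M$ to $AMA^T$. We may therefore take $\Sigma=I$ and $P$ diagonal. Invariance under coordinate reflections then makes $M$ diagonal. It remains to prove $M_{ll}>0$.

*3) A monotonicity property.* Fix $a>\mathcal N_I(0)$, and set

$$
s_j=\mathcal N_I(x-X^j),\qquad s=\sum_{j\ge3}s_j,\qquad u_a(x)=\mathbb E\frac1{a+s}.
$$

The function $pu_a$ is even in $x_l$. We claim that

$$
\partial_l(pu_a)(x)<0\quad\text{for }x_l>0. \tag{13}
$$

For $j\ge3$, let

$$
b_j=\frac1{a+s-s_j}-\frac1{a+s}=\frac{s_j}{(a+s-s_j)(a+s)} .
$$

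The first fraction does not depend on $X^j$. Moving the derivative from $x$ to the $X^j$ and integrating by parts, we obtain

$$
\partial_lu_a=P_{ll}^{-1}\sum_{j\ge3}\mathbb E[X^j_lb_j].
$$

Given all other variables, $b_j$ is a positive even function of $X^j_l-x_l$. For $x_l,t>0$, the density of $X^j_l$ is smaller at $x_l+t$ than at $x_l-t$. Hence $\mathbb E[X_l^jb_j]\le x_l\mathbb Eb_j$.

Moreover, $a>s_j$ implies $a+s-s_j>s$, so $\sum_jb_j<1/(a+s)$. Therefore $\partial_lu_a<x_lu_a/P_{ll}$, which is (13).

*4) Positivity.* Write $x=X^2$, $z=X^1-X^2$ and $a(z)=\mathcal N_I(0)+\mathcal N_I(z)$. By exchangeability and integration by parts in $x$,

$$
\begin{aligned}
M_{ll}&=(N-1)\iint F_l(z)\,(pu_{a(z)})(x)\,(x_l+z_l)\,p(x+z)\,dx\,dz\\
&=(N-1)P_{ll}\int F_l(z)\int_{x_l>0}\partial_l(pu_{a(z)})(x)\,\big[p(x+z)-p(x^*+z)\big]\,dx\,dz,
\end{aligned}
$$

where $x^*$ is $x$ with its $l$-th coordinate negated. The bracket has the sign of $-z_l$. By (13), the inner integral has the sign of $z_l$, and so does $F_l(z)$. Thus $M_{ll}>0$. ∎

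### B. Large ensembles

We now identify the limit of $\bar K$, allowing non-Gaussian densities and any polynomial $h$.

**Assumption A.** *The particles are i.i.d. with density $p=e^{-V}$, where $V\in C^1$ and $\nabla V$ grows at most polynomially. There is a continuous function $V_\infty$, positive away from $0$ and positively homogeneous of degree $q>0$, such that $V(x)/V_\infty(x)\to1$ as $|x|\to\infty$. The bandwidth is $\Sigma=\varepsilon I$, with $\varepsilon=N^{-\alpha}$ and $0<\alpha<2/d$.*

Finite Gaussian mixtures with covariances $P_k\succ0$ satisfy the conditions on $p$, with $V_\infty(x)=\min_k\frac12x^TP_k^{-1}x$. The range of $\alpha$ is the one in which $\varepsilon\to0$ and $N\varepsilon^{d/2}\to\infty$, the usual consistency conditions for kernel density estimation. In Sections III-B and III-C, the dimension is fixed and $N\to\infty$.

Let $\nu$ be the uniform probability measure on the unit sphere, and define

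$$
L=\frac1dI+\frac1q\int\big(d\,\omega\omega^T-I\big)\log V_\infty(\omega)\,\nu(\mathrm d\omega). \tag{14}
$$

This matrix is symmetric and $\operatorname{tr}L=1$. We also put

$$
n=N\varepsilon^{d/2},\qquad R=(\log n)^{1/q},\qquad \mathcal D=\{V_\infty\le1\},\qquad \mathcal D_t=tR\,\mathcal D,
$$

and

$$
\rho=\nabla\cdot\Phi=\sum_iw_i\mathcal N_{\varepsilon I}(\cdot-X^i).
$$

Weighting samples by the reciprocal of a kernel density estimate is a known way to approximate Lebesgue measure [15]. The next proposition locates the region where this approximation holds.

**Proposition III.5.** *Under Assumption A, $0\le\rho\le C$ for every configuration, with $C$ depending only on $d$. For each $\eta\in(0,\frac12)$, the quantity*

$$
e_N:=\int_{\mathcal D_{1-\eta}}|\rho-1|+\int_{\mathbb R^d\setminus\mathcal D_{1+\eta}}\rho \tag{15}
$$

*satisfies $\mathbb Ee_N\to0$.*

*Proof.* Write $\mathcal N=\mathcal N_{\varepsilon I}$, and partition $\mathbb R^d$ into cubes of diameter $\sqrt\varepsilon$. If a cube contains $k$ particles, each of them has $S(X^i)\ge ke^{-1/2}\mathcal N(0)$. Their weights thus sum to at most $e^{1/2}/\mathcal N(0)$. It follows that

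$$
\rho(x)\le e^{1/2}\sum_{\text{cubes}}\ \sup_{y\in\text{cube}}e^{-|x-y|^2/2\varepsilon}\le C .
$$

Now fix $\eta$, on which the remaining constants may depend, and let $\mathcal D'=\mathcal D_{1-\eta/2}$. For every $\delta>0$ we have $|V-V_\infty|\le\delta V_\infty+C_\delta$. Taking $\delta$ small gives, for large $N$,

$$
\inf_{\mathcal D'}p\ge n^{-1+c},\qquad \mathbb P(X^1\notin\mathcal D_{1+\eta/2})\le n^{-1-c}. \tag{16}
$$

The volume of $\mathcal D'$ is $O(R^d)$, which is a power of $\log N$. By the growth bound on $\nabla V$,

$$
p(x+z)=p(x)\big(1+O(N^{-c})\big)\quad\text{for }x\in\mathcal D',\ |z|\le\varepsilon^{1/4}.
$$

The mass of $\mathcal N$ outside $\{|z|\le\varepsilon^{1/4}\}$ decays faster than every power of $N$, and $p$ is bounded. Consequently $p*\mathcal N=p\,(1+O(N^{-c}))$ on $\mathcal D'$.

*1) The outer region.* We have $w_i\le C\varepsilon^{d/2}$, so $\sum_iw_i\le Cn$. By (16), the particles outside $\mathcal D_{1+\eta/2}$ have expected total weight $O(n^{-c})$. The other particles lie at distance at least $cR$ from $\mathbb R^d\setminus\mathcal D_{1+\eta}$, so they contribute $o(1)$ to the second integral in (15). For the same reason, the particles outside $\mathcal D'$ contribute $o(1)$ to $\int_{\mathcal D_{1-\eta}}\rho$.

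*2) The inner region.* Condition on $X^1=x\in\mathcal D'$, and put $\xi=S(x)/(Np(x))$. The estimates above give

$$
\mathbb E\xi=1+O(N^{-c}),\qquad \operatorname{Var}\xi\le\frac{\mathcal N(0)\,(p*\mathcal N)(x)}{Np(x)^2}\le\frac{C}{np(x)}=O(N^{-c}).
$$

Let $J$ count the other particles within distance $\sqrt\varepsilon$ of $x$. Then $S(x)\ge c\varepsilon^{-d/2}(1+J)$, and $J$ is binomial with parameters $N-1$ and $\lambda\ge c\varepsilon^{d/2}p(x)$. Since

$$
\mathbb E\frac1{(1+J)^2}\le\mathbb E\frac2{(J+1)(J+2)}\le\frac2{N^2\lambda^2},
$$

we get $\mathbb E\xi^{-2}\le C$. The Cauchy–Schwarz inequality yields $\mathbb E|\xi^{-1}-1|=O(N^{-c})$. Integrating over $x$,

$$
\mathbb E\sum_{X^i\in\mathcal D'}\Big|w_i-\frac1{Np(X^i)}\Big|\le CR^dN^{-c}\to0 .
$$

In the first integral of (15) we may therefore replace $\rho$ by

$$
\tilde\rho(x)=\frac1N\sum_{X^i\in\mathcal D'}\frac{\mathcal N(x-X^i)}{p(X^i)}.
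$$

For $x\in\mathcal D_{1-\eta}$, its mean is $(1_{\mathcal D'}*\mathcal N)(x)=1+O(N^{-c})$. Its variance is at most $\mathcal N(0)/(N\inf_{\mathcal D'}p)=O(N^{-c})$. Integration over $\mathcal D_{1-\eta}$ completes the proof. ∎

Let $\mathcal E(x)=x/(|\mathbb S^{d-1}||x|^d)$ be the Coulomb field. Then $F=\mathcal E*\mathcal N_{\varepsilon I}$, since both sides are smooth radial fields with the same divergence. Hence $\Phi=\mathcal E*\rho$ is approximately the field of the uniformly charged body $R\mathcal D$.

**Proposition III.6.** *Under Assumption A, there is a constant $C$, independent of $N$ and $\eta$, such that for all $y\in\mathbb R^d$,*

$$
|\Phi(y)-\Phi(0)-Ly|\le C\Big(e_N^{1/d}+\eta^{1/d}|y|+\frac{|y|^2}R\Big). \tag{17}
$$

*Proof.* For a bounded integrable function $\psi$, splitting the convolution at radius $(\|\psi\|_1/\|\psi\|_\infty)^{1/d}$ gives

$$
\|\mathcal E*\psi\|_\infty\le C\|\psi\|_\infty^{1-1/d}\|\psi\|_1^{1/d}. \tag{18}
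$$

Write $\rho=1_{R\mathcal D}+\psi_1+\psi_2$, where $\psi_1$ is supported in the shell $\mathcal D_{1+\eta}\setminus\mathcal D_{1-\eta}$ and $\psi_2$ vanishes on it. Both are bounded by $C$. Moreover $\|\psi_1\|_1\le C\eta R^d$ and $\|\psi_2\|_1=e_N$. By (18), $\psi_2$ accounts for the first term of (17).

The shell lies at distance at least $2c_0R$ from the origin, for some $c_0>0$ depending only on $\mathcal D$. If $|y|\le c_0R$, the bound $\|\partial\mathcal E(x)\|\le C|x|^{-d}$ gives

$$
|\mathcal E*\psi_1(y)-\mathcal E*\psi_1(0)|\le C\eta|y| .
$$

If $|y|>c_0R$, then (18) bounds the same difference by $C\eta^{1/d}R\le C\eta^{1/d}|y|$. This accounts for the second term.

Finally, $\mathcal E*1_{R\mathcal D}(y)=R\,U(y/R)$, where $U=\mathcal E*1_{\mathcal D}$ is bounded. Take a ball $\{|x|<a\}\subset\mathcal D$. Its own field equals $y/d$ inside it, and the field of the rest of $\mathcal D$ is smooth there. For $x=|x|\omega$,

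$$
\partial\mathcal E(x)=\frac{I-d\,\omega\omega^T}{|\mathbb S^{d-1}|\,|x|^d}.
$$

Polar coordinates and $\int(I-d\,\omega\omega^T)\,\nu(\mathrm d\omega)=0$ now give

$$
\partial U(0)=\frac1dI+\int(I-d\,\omega\omega^T)\log\frac{V_\infty(\omega)^{-1/q}}a\,\nu(\mathrm d\omega)=L .
$$

Thus $|U(y)-U(0)-Ly|\le C|y|^2$ for all $y$, which yields the last term. ∎

These two propositions determine the limit.

**Theorem III.7** (Depolarization of the gain). *Under Assumption A, for every polynomial $h$,*

$$
\mathbb E\big|\bar K-L\operatorname{Cov}(X,h(X))\big|\longrightarrow0,\qquad X\sim p, \tag{19}
$$

*where $L$ is the trace-one matrix (14).*

**Remark III.8.** Take $h(x)=x$. Since $L\ne I$, the limit differs from (4) for every density in Assumption A. In particular, $\frac1N\sum_i|K(X^i)-K^*(X^i)|$ does not tend to zero in probability for any solution $K^*\in L^1(p)$ of (3). For Gaussian $p$, (19) gives $M\to LP$, so the constant $1$ in (12) is sharp.

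*Proof of Theorem III.7.* All moments of $p$ are finite. By (9), for every $s\ge1$,

$$
\mathbb E|\bar K_{\rm loc}|\le C\varepsilon\,\mathbb E\max_i(1+|X^i|)^{\deg h}\le C_sN^{-\alpha+1/s}.
$$

This tends to zero for large $s$. Next, set

$$
\hat G=\frac1N\sum_kX^k(h^k-\bar h)^T .
$$

The polynomial $h*\mathcal N_{\varepsilon I}-h$ has coefficients $O(\varepsilon)$, so $\hat G\to\operatorname{Cov}(X,h(X))$ in $L^1$. By (10),

$$
\bar K-\bar K_{\rm loc}-L\hat G=\frac1N\sum_k\big[\Phi(X^k)-\Phi(0)-LX^k\big](h^k-\bar h)^T .
$$

Apply (17), the Cauchy–Schwarz inequality and $\mathbb Ee_N^{2/d}\le(\mathbb Ee_N)^{2/d}$. The expected norm of the right-hand side is at most $C[(\mathbb Ee_N)^{1/d}+\eta^{1/d}+R^{-1}]$. Let $N\to\infty$ and then $\eta\to0$. ∎

### C. A dipole correction

Adding a divergence-free field to $SK$ preserves (5); this freedom is discussed in [16]. We use it to screen the dipole moment $\hat G$ by a Gaussian, in the spirit of [12].

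Let $\hat P=\frac1N\sum_k(X^k-\bar X)(X^k-\bar X)^T$, $Q=\hat P+\varepsilon I$ and $\mathcal E_Q=\mathcal E*\mathcal N_Q$. Define

$$
K^\sharp(x)=K(x)+\frac N{S(x)}\Big[\mathcal N_Q(x-\bar X)I-\partial\mathcal E_Q(x-\bar X)\Big]\hat G. \tag{20}
$$

The heat kernel representation $\partial\mathcal E_Q=-\frac12\int_0^\infty\nabla^2\mathcal N_{Q+sI}\,ds$ reduces the new term to a one-dimensional integral.

**Theorem III.9.** *The gain $K^\sharp$ solves (5). Under Assumption A, the following limits hold in probability.*

1. *For every polynomial $h$, $\frac1N\sum_iK^\sharp(X^i)\to\operatorname{Cov}(X,h(X))$.*
2. *If $p$ is Gaussian with covariance $P$ and $h(x)=Hx$, then $K^\sharp(x)\to PH^T$ for every fixed $x$.*

*Proof.* For a constant vector $v$, both $\mathcal N_Qv$ and $(\partial\mathcal E_Q)v$ have divergence $v\cdot\nabla\mathcal N_Q$. Hence (5) is preserved.

1) Put $\hat L=\sum_iw_i\,\partial\mathcal E_Q(X^i-\bar X)$. Since $\operatorname{tr}\partial\mathcal E_Q=\mathcal N_Q$, the new term in (20) has ensemble average $[(\operatorname{tr}\hat L)I-\hat L]\hat G$.

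For $N>d$, the matrix $\hat P$ is almost surely invertible. The function $\partial\mathcal E_Q$ is even, and $\mathcal E_Q=F*\mathcal N_{\hat P}$. Thus $\hat L=\partial(\Phi*\mathcal N_{\hat P})(\bar X)$, which gives

$$
\hat L-L=\int\big[\Phi(y)-\Phi(0)-Ly\big](y-\bar X)^T\hat P^{-1}\mathcal N_{\hat P}(y-\bar X)\,dy .
$$

The variables $\bar X$, $\hat P$ and $\hat P^{-1}$ are bounded in probability, so (17) implies $\hat L\to L$. As $\operatorname{tr}L=1$, the average of the new term tends to $(I-L)\operatorname{Cov}(X,h(X))$. Adding (19) proves the claim.

2) Let $\mu$ be the mean of $p$. By Gaussian integration by parts,

$$
\mathbb E\big[F(x-X^k)(\mu-X^k)^T\big]=\partial\mathcal E_{P+\varepsilon I}(x-\mu)\,P .
$$

We have $|F|\le|\mathcal E|$ and $|F|\le C\varepsilon^{-(d-1)/2}$, and $\mathcal E$ is locally integrable. The matrix inside the expectation therefore has second moment $O(\varepsilon^{-(d-1)/2})=o(N)$, and $\mathbb E|F(x-X^k)|$ is bounded. Since $\bar X\to\mu$, it follows that

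$$
\frac1N\sum_kF(x-X^k)(\bar X-X^k)^TH^T\to\partial\mathcal E_P(x-\mu)PH^T .
$$

Also $S(x)/N\to p(x)$, $Q\to P$, $\hat G\to PH^T$ and $K_{\rm loc}\to0$. In (20) the two Coulomb terms cancel in the limit, leaving $\mathcal N_P(x-\mu)PH^T/p(x)=PH^T$. ∎

## IV. The filter in high dimension

Section III assumes independent particles, which interaction destroys over time. We now treat the running filter by an estimate valid for every configuration. In this section $\Sigma=\varepsilon I$, $h(x)=Hx$ and $\ell=\log N$. By (7),

$$
K(X^i)=(\varepsilon I+\Gamma^i)H^T,\qquad \Gamma^i=\theta_i\sum_kf(r_{ik})(X^i-X^k)(\bar X-X^k)^T .
$$

As in [5], the term $\Omega$ is obtained by differentiating (7) in $x$, with the ensemble held fixed.

**Proposition IV.1.** *Let $2\le N\le e^{d/8}$ and $\varrho=\max_k|X^k-\bar X|$. There is an absolute constant $C$ such that, for every configuration and every $i$,*

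$$
|\Gamma^i|\le C\,\frac{\sqrt{\varepsilon\ell}}d\,\varrho,\qquad |\Omega(X^i)|\le C\,\frac\ell d\,\|K(X^i)\|\,\|H\|\,\varrho. \tag{21}
$$

*Proof.* The inequality $1-t^2\le-2\log t$ gives $f(r)\le e^{-r^2/2}/(d-r^2)$ for $r^2<d$. Let $r_0=\sqrt{d/2}\ge1$. For $r\le r_0$ we obtain $f(r)\le\frac2de^{-r^2/2}$. For $r\ge r_0$,

$$
r^2f(r)=r^{2-d}\int_0^rs^{d-1}e^{-s^2/2}ds\le r_0^2f(r_0)+\int_{r_0}^\infty se^{-s^2/2}ds\le2e^{-d/4}.
$$

Next, $r_{ik}^2/2\le-\log\pi_{ik}$, and a probability vector on $N$ points has entropy at most $\ell$. Hence $\sum_k\pi_{ik}r_{ik}^2\le2\ell$. For $j=0,1,2$, these bounds yield

$$
\theta_i\sum_kf(r_{ik})r_{ik}^j\le\frac2d(2\ell)^{j/2}+2Ne^{-d/4}\le\frac{C\ell^{j/2}}d. \tag{22}
$$

Since $|X^i-X^k|=\sqrt\varepsilon\,r_{ik}$, the case $j=1$ proves the first bound in (21).

For the second, the definition of $\Omega$ gives

$$
\Omega(x)=\frac12\sum_k\partial\Big[\frac{F(\cdot-X^k)}S\Big](x)\;K(x)H(\bar X-X^k).
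$$

From (6), $|rf'(r)|\le r^2f(r)$, so $\|\partial F\|\le\mathcal N_\Sigma(0)f(r)(1+r^2)$. Also

$$
|\nabla\log S(X^i)|\le\varepsilon^{-1/2}\sum_k\pi_{ik}r_{ik}\le\sqrt{2\ell/\varepsilon}.
$$

At $x=X^i$, the norms of the Jacobians in $\Omega$ therefore sum to at most

$$
\theta_i\sum_kf(r_{ik})\big(1+r_{ik}^2+\sqrt{2\ell}\,r_{ik}\big).
$$

By (22), this is at most $C\ell/d$. ∎

**Assumption B.** *For some $\Lambda\ge1$, the drift $g$ is $\Lambda$-Lipschitz with $|g(0)|\le\Lambda\sqrt d$, the matrix $\sigma$ is constant, and $\|\sigma\|,\|H\|,\varepsilon\le\Lambda$. The variables $X_0,X_0^1,\dots,X_0^N$ are i.i.d. Gaussian and independent of the noises. Their mean has norm at most $\Lambda\sqrt d$, and their covariance has operator norm at most $\Lambda$.*

We compare the FPF with the fixed-gain filter

$$
dY^i_t=g(Y^i_t)dt+\sigma dB^i_t+\varepsilon H^T\Big(dZ_t-H\frac{Y^i_t+\bar Y_t}2dt\Big),\qquad Y_0^i=X_0^i. \tag{23}
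$$

This is a filter of 3DVAR type [17]: its gain contains no information from the ensemble.

**Theorem IV.2.** *Let Assumption B hold, and let $T>0$. There are $c,C>0$, depending only on $\Lambda$ and $T$, with the following property. If $2\le N\le e^{cd}$, then with probability at least $1-Ce^{-cd}$ the system (2) with gain (7) exists on $[0,T]$, and*

$$
\sup_{t\le T}\max_i|X^i_t-Y^i_t|\le C\sqrt{\log N}. \tag{24}
$$

*In particular, if $d\to\infty$ and $\log N=o(d)$, the mean squared difference per coordinate between the two estimates tends to zero in probability.*

*Proof.* The coefficients of (2) are locally Lipschitz in the configuration, so a unique solution exists until explosion.

Consider the $2N+3$ quantities

$$
|X_0|,\quad |X_0^i|,\quad \sup_{t\le T}|\sigma B_t|,\quad \sup_{t\le T}|\sigma B^i_t|,\quad \sup_{t\le T}|H^TW_t| .
$$

By Gaussian exponential moments and Doob's inequality, each exceeds $C\sqrt d$ with probability at most $e^{-d}$. Take $c\le1/8$. Gronwall's inequality, applied pathwise to (1) and (23), gives a constant $C_1$ such that

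$$
\max\big(|X_t|,\max_i|Y^i_t|\big)<C_1\sqrt d \tag{25}
$$

on $[0,T]$, outside an event of probability at most $(2N+3)e^{-d}$.

Put $\delta_t=\max_i|X^i_t-Y^i_t|$. Let $\zeta$ be the first time at which (25) fails or $\delta_t=\sqrt d$, capped at $T$. Before $\zeta$ we have $\varrho\le C\sqrt d$, and (21) gives

$$
|\Gamma^i|\le C\sqrt{\ell/d},\qquad \|K(X^i)\|\le C,\qquad |\Omega(X^i)|\le C\ell/\sqrt d\le C\sqrt\ell .
$$

Subtract (23) from (2), and substitute $dZ_t=HX_tdt+dW_t$. The terms common to the two equations contribute a drift of norm at most $C\delta_t$. The remaining drift is

$$
\Gamma^iH^TH\Big(X_t-\frac{X_t^i+\bar X_t}2\Big)+\Omega(X_t^i),
$$

which has norm at most $C\sqrt\ell$.

The martingale part $\mathcal M^i_t=\int_0^{t\wedge\zeta}\Gamma^iH^TdW$ satisfies $\operatorname{tr}\langle\mathcal M^i\rangle_T\le v:=C\ell/d$. We use the dimension-free bound

$$
\mathbb P\Big(\sup_{t\le T}|\mathcal M_t^i|\ge u\Big)\le2e^{-u^2/2v};
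$$

compare [18]. It follows from Itô's formula: the Hessian of $\cosh(\lambda|x|)$ is at most $\lambda^2\cosh(\lambda|x|)I$, so $\cosh(\lambda|\mathcal M^i_t|)\exp(-\frac{\lambda^2}2\operatorname{tr}\langle\mathcal M^i\rangle_t)$ is a supermartingale.

Taking $u=\sqrt\ell$, we get $\max_i\sup_t|\mathcal M^i_t|\le\sqrt\ell$ outside an event of probability at most $2Ne^{-d/C}$. Off the two exceptional events,

$$
\delta_t\le C\sqrt\ell+C\int_0^t\delta_s\,ds\quad\text{for }t\le\zeta,
$$

so $\delta_t\le C_2\sqrt\ell$ on $[0,\zeta]$. None of these constants depends on $c$. Choose $c$ so small that $C_2\sqrt c<1$ and both exceptional probabilities are at most $Ce^{-cd}$. Then $\zeta=T$ off the exceptional events, which proves (24). ∎

## V. Examples

**Example V.1** (Gaussian tails). If $V_\infty$ is radial, then $L=I/d$, and the limit in (19) is the fraction $1/d$ of the correct mean gain.

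For a planar Gaussian with covariance $\operatorname{diag}(a^2,b^2)$, the function $V_\infty(\cos\vartheta,\sin\vartheta)$ is proportional to $|1+\kappa e^{2\mathrm i\vartheta}|^2$, where $\kappa=(b-a)/(a+b)$. The Fourier series of its logarithm gives the classical depolarization factors of an ellipse,

$$
L=\frac1{a+b}\operatorname{diag}(b,a).
$$

The more uncertain direction thus receives the smaller share of its correct gain.

The gain comparison in Example IV.1 of [5] uses an even density and an even $h$. There $\operatorname{Cov}(X,h(X))=0$, so the bias in (19) vanishes in that test.

**Example V.2** (Mean feedback of the wrong sign). Let $p$ be the equal mixture of two centered planar Gaussians. They have variance $1$ along the respective directions $(\cos\beta,\pm\sin\beta)$ and variance $\delta^2$ across them, where $0<\beta<\pi/2$. Let $h(x)=x_1$. By symmetry, $L$ is diagonal and the correct mean gain is $(\operatorname{Var}X_1,0)^T$.

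As $\delta\to0$, dominated convergence in (14) gives

$$
L_{11}\to\frac12+\frac2\pi\int_0^{\pi/2}\cos2\vartheta\,\log|\sin(\vartheta-\beta)|\,d\vartheta .
$$

After integration by parts, the integral equals

$$
-\frac12\,\mathrm{p.v.}\!\int_0^{\pi/2}\sin2\vartheta\,\cot(\vartheta-\beta)\,d\vartheta=-\frac\pi4\cos2\beta-\frac12\sin2\beta\,\log\cot\beta .
$$

Hence

$$
L_{11}\to\sin^2\beta-\frac{\sin2\beta}\pi\log\cot\beta ,
$$

which is approximately $-0.143$ at $\beta=\pi/12$. For this $\beta$ and any sufficiently small fixed $\delta>0$, the limit in Theorem III.7 points opposite to the correct mean gain.

**Example V.3** (Tracking many targets). Consider $d/2$ independent targets, each with position $x_t$, velocity $v_t$ and a position sensor:

$$
dx_t=v_tdt,\qquad dv_t=dB_t,\qquad dZ_t=x_tdt+dW_t .
$$

Let the initial law be standard Gaussian, and let $0<\varepsilon\le1$. Assumption B holds with $\Lambda=1$.

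The gain $\varepsilon H^T$ in (23) never corrects a velocity. The velocity errors of $\bar Y_T$ are therefore i.i.d. centered Gaussians with variance $(1+T)(1+1/N)$. Let $d\to\infty$ with $T$ fixed and $\log N=o(d)$. By Theorem IV.2, the mean squared velocity error per target of the decomposition FPF is

$$
(1+T)(1+1/N)+o(1)\quad\text{in probability}.
$$

Ignoring all observations gives the error $1+T$. In contrast, the stationary Kalman–Bucy covariance of one target is $\left(\begin{smallmatrix}\sqrt2&1\\1&\sqrt2\end{smallmatrix}\right)$, so the optimal error tends to $\sqrt2$ as $T\to\infty$.

## VI. Conclusions

The decomposition gain solves the mixture equation exactly, yet for $d\ge2$ its ensemble average is in general biased. For independent Gaussian particles and linear observations, the interaction supplies less than one dimension of the covariance, whatever the ensemble size and bandwidth. Under Assumption A, the large-ensemble limit is governed by the depolarization tensor of the tails, and the correction (20) removes the bias. Under Assumption B, subexponentially many particles give asymptotically the per-coordinate accuracy of a fixed-gain filter. In that regime, the bandwidth itself serves as the gain.

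The results of Section III concern independent particles. They do not determine the law of the running filter at positive times in fixed dimension, with or without the correction. Theorem IV.2 does not cover the cubic model used in the high-dimensional experiment of [5]. Both extensions are left open.
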